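# On the plateau of three-layer neural networks: a nuclear norm law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A three-layer network with small random weights stays on a loss plateau until the blow-up time $T^*$ of an effective gradient flow. This time is known to be almost surely finite. We determine how likely it is to be long. For every width $m$ and time $t$, the probability of $T^*>t$ equals $(1+t^2/m)^{-m}\,\mathbb E e^{-t\|B\|_*}$ up to a factor $C^{\pm m}$, where $\|B\|_*$ is the nuclear norm of the initial middle layer. The tail passes from exponential decay at rate $\frac{8}{3\pi}m^{3/2}$ to a power law of exponent $m^2+2m$, along a curve that we compute in closed form. We also identify all initial data that never blow up, transfer the law to nonlinear networks, and extend its leading order to deep matrix factorization.

## 1. Introduction

Neural networks (NNs) with small initialization begin training on a plateau, during which their neurons condense onto a few directions [3]. For three-layer NNs, Chen and Luo [1] describe this stage by the effective dynamics
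$$\dot a=Bc,\qquad \dot B=ac^{\mathsf T},\qquad \dot c=B^{\mathsf T}a. \tag{1}$$
They prove that solutions blow up at a finite time $T^*$ when the initial data avoid certain hypersurfaces. The blow-up marks the end of the plateau.

Their theorem excludes an infinite plateau under Gaussian initialization. It does not estimate the chance of a very long one, or say what would cause it. In a two-layer NN this is an easy question, because the effective dynamics is linear. System (1) instead has an unbounded family of saddles, and their instability can be arbitrarily weak.

In this work we show that the answer is governed by the nuclear norm of the middle layer. Our contributions are the following.

1. We give a necessary and sufficient condition for blow-up (Theorem 3.2).
2. We prove matching upper and lower bounds on $\mathbb P(T^*>t)$ for all widths and times (Theorem 4.4).
3. We compute the large deviation rate for wide NNs, and the initial spectrum of a network conditioned to be slow (Theorem 4.5).
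4. We carry the law over to the nonlinear network (Theorem 4.6) and to matrix factorization, where the nuclear norm of the data also enters (Theorem A.3).

Section 2 reviews earlier work. Section 3 sets up the model and characterizes blow-up. Section 4 proves the main results, and the Appendix treats matrix factorization.

## 2. Related Works

The closest works are [1] and its sequel [2]. Besides almost sure blow-up, they prove $T^*\le E(0)^{-1/3}$ when the energy $E=a^{\mathsf T}Bc$ starts positive. This happens with probability $1/2$, and their argument for the other half is by contradiction and gives no bound.

Escape from the origin has been studied for deep linear NNs by Jacot et al. [4], and for homogeneous NNs by Kumar and Haupt [5]. Rawal and DeWeese [6] find the order of the escape time in the initialization scale for smooth NNs with a positive initial overlap. These works do not give the tail of the random prefactor. For products of scalars, Shamir [8] proves slow convergence at large depth, and Yarotsky et al. [7] study the random blow-up time, including its lower tail in the complex cubic case. We know of no earlier determination of the upper tail for a fully connected hidden layer.

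That survival probabilities decay at the sum of the unstable exponents is classical in hyperbolic dynamics [9, 10]. That theory does not apply directly to (1), which has no spectral gap and whose dimension grows with $m$. We also borrow the conservation laws of linear networks [11], logarithmic convexity [13], and standard tools for random matrices [14, 15, 18]. The second-order equation (2) below is a Garnier system [12], but we do not use its integrability.

## 3. Preliminaries

### 3.1. Notations

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. The singular values of $B$ are $\mu_1,\dots,\mu_m$, and $\|B\|_*=\sum_i\mu_i$. The volume $\omega_k$ of the unit ball in $\mathbb R^k$ satisfies $(4/k)^{k/2}\le\omega_k\le(2\pi e/k)^{k/2}$. Constants $C$ may change from line to line and are absolute unless stated otherwise.

### 3.2. Problem Formulation

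Let $\sigma\in C^2(\mathbb R)$ with $\sigma(0)=0$. For $a\in\mathbb R^m$, $B\in\mathbb R^{m\times m}$ and $W\in\mathbb R^{m\times d}$, set
$$f_\theta(x)=a^{\mathsf T}\sigma(B\sigma(Wx)),\qquad R_S(\theta)=\frac1{2n}\sum_{i=1}^n(f_\theta(x_i)-y_i)^2.$$
The weights start independent $\mathcal N(0,\varepsilon^2)$ and follow the gradient flow of $R_S$. Write $\frac{\sigma'(0)^2}{n}\sum_i y_ix_i=\kappa v$ with $|v|=1$, and assume $\kappa>0$.

Divide the weights by $\varepsilon$, multiply time by $\kappa\varepsilon$, and put $c=Wv$. As shown in [1], the leading order is system (1), the gradient ascent of $E=a^{\mathsf T}Bc$. Its initial point $\theta=(a,B,c)$ is standard Gaussian in $\mathbb R^N$, where $N=m^2+2m$. We denote its maximal existence time by $T^*$.

System (1) is invariant under $\theta(s)\mapsto\lambda\theta(\lambda s)$ for real $\lambda\ne0$, and under $(a,B,c)\mapsto(c,B^{\mathsf T},a)$. It is also invariant under orthogonal changes of basis in each hidden layer. We may therefore use *singular coordinates*, in which $B(0)=\operatorname{diag}(\mu_i)$.

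### 3.3. Blow Up

The conservation laws and the energy inequality below are known [1, 11].

**Proposition 3.1 (basic properties).** *Solutions of (1) have the following properties.*

*(i) The matrices $P=BB^{\mathsf T}-aa^{\mathsf T}$ and $Q=B^{\mathsf T}B-cc^{\mathsf T}$ are constant. Each of $|a|^2,|B|^2,|c|^2$ has derivative $2E$. With $q=|a|^2+|c|^2$,*
$$\ddot a=(P+qI)a,\qquad \ddot c=(Q+qI)c. \tag{2}$$

*(ii) We have $\dot E=|\nabla E|^2\ge3|E|^{4/3}$. The length of a path is at most $\sqrt3$ times the increment of $E^{1/3}$. If the solution exists on $[s_0,s_1]$, then*
$$-(s-s_0)^{-3}\le E(s)\le(s_1-s)^{-3},\qquad s_0<s<s_1. \tag{3}$$

*(iii) The flow preserves Lebesgue measure.*

*Proof.* Part (i) follows by differentiation. For (ii), the arithmetic–geometric mean inequality gives
$$\dot E=|Bc|^2+|B^{\mathsf T}a|^2+|a|^2|c|^2\ge3\big(|a||Bc|\cdot|c||B^{\mathsf T}a|\big)^{2/3}\ge3|E|^{4/3}.$$
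The length bound follows from $|\dot\theta|=\dot E/|\nabla E|$. If $E(s)>0$, then $E^{-1/3}$ has derivative at most $-1$ on $[s,s_1]$ and stays positive. This gives the upper bound in (3), and time reversal gives the lower bound. Finally, $E$ is affine in each coordinate, so $\operatorname{div}\nabla E=0$. ∎

Exchanging $a$ and $c$ if necessary, the next theorem covers all initial data.

**Theorem 3.2 (blow up criterion).** *Suppose $\Delta=|a|^2-|c|^2\ge0$. Then $T^*=\infty$ if and only if, at time zero,*
$$cc^{\mathsf T}\preceq B^{\mathsf T}B\qquad\text{and}\qquad B^{\mathsf T}a=-(B^{\mathsf T}B+\Delta I)^{1/2}c. \tag{4}$$

*Proof.* Put $G=Q+\Delta I$, so that $\ddot c=(G+2|c|^2I)c$.

**Step 1: a bounded solution.** Assume $Q\succeq0$ and solve
$$\dot w=-Sw,\quad \dot S=-ww^{\mathsf T},\qquad w(0)=c(0),\quad S(0)=(G+c(0)c(0)^{\mathsf T})^{1/2}.$$
Then $S^2-ww^{\mathsf T}=G$ at all times, and $w$ satisfies the same second-order equation as $c$.

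If $Su=0$ at some time, then $u^{\mathsf T}Gu+\langle u,w\rangle^2=0$, so $\langle u,w\rangle=0$ at that time. The pair $(Su,\langle u,w\rangle)$ solves a homogeneous linear system, so it vanishes identically. Thus $\ker S$ is constant, and $S$ stays positive semidefinite. Hence $|w|$ is nonincreasing and the solution is global.

**Step 2: sufficiency.** Under (4) we have $\dot c(0)=\dot w(0)$, so $c=w$ is bounded. By Proposition 3.1(i), so are $a$ and $B$.

**Step 3: necessity.** If $T^*=\infty$, then $E\le0$ by (3). So $|c|$ is nonincreasing, and $\int_0^\infty|c|^4\le\int_0^\infty\dot E<\infty$. Hence $c\to0$, which gives $Q\succeq0$.

The map $u\mapsto(G+2|u|^2I)u$ is the gradient of a convex function, so $|c-w|^2$ is convex in time. It is bounded on $[0,\infty)$ and vanishes at $0$. Therefore $c=w$, and $\dot c(0)=\dot w(0)$ is the equation in (4). ∎

## 4. Nuclear Norm Law

Every point $(0,B,0)$ is an equilibrium, with unstable exponents $\mu_1,\dots,\mu_m$. Linearization suggests that a fraction $e^{-t\|B\|_*}$ of nearby points remains after time $t$. This motivates the definitions
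$$Z_m(t)=\mathbb E\,e^{-t\|B\|_*},\qquad p_m(t)=(1+t^2/m)^{-m}Z_m(t),$$
where $B$ is a standard Gaussian $m\times m$ matrix.

Linearization is not valid at time zero, where $|a|$, $|c|$ and $\|B\|$ have the same order. We therefore examine a trajectory halfway through the plateau. Put $\tau=t/2$, and let $\mathcal S_\tau$ be the set of points whose solution exists on $[-\tau,\tau]$. Volume preservation gives
$$\mathbb P(T^*>t)=(2\pi)^{-N/2}\int_{\mathcal S_\tau}e^{-|\theta(-\tau)|^2/2}\,d\theta(0). \tag{5}$$

### 4.1. Results for Every Width

We first bound the sections of $\mathcal S_\tau$ at fixed $B$ from inside and from outside. Both bounds use singular coordinates.

**Proposition 4.1 (inner bound).** *Put $z_i=(a_i,c_i)\in\mathbb R^2$. Suppose that all $\mu_i>0$ and $\sum_i\mu_i^{-2}e^{2\tau\mu_i}|z_i(0)|^2\le\frac18$. Then $\theta(0)\in\mathcal S_\tau$, and $|z_i(s)|\le2e^{\mu_i|s|}|z_i(0)|$ for $|s|\le\tau$.*

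*Proof.* By time reversal it suffices to take $s\ge0$. Integrating the equation for $B$ gives
$$\dot a_i(s)=\mu_ic_i(s)+\int_0^sa_i(u)\langle c(u),c(s)\rangle\,du,$$
and the same holds with $a$ and $c$ exchanged. Both inner products are bounded by $\sum_j|z_j(u)||z_j(s)|$. Set
$$g_i(s)=\sup_{0\le u\le s}e^{-\mu_iu}|z_i(u)|,\qquad K(s)=\frac12\sum_j\Big(\int_0^s|z_j|\Big)^2.$$
Duhamel's formula gives $g_i\le|z_i(0)|+Kg_i$. As long as $K\le\frac12$ and $s\le\tau$, we have $g_i\le2|z_i(0)|$, and the hypothesis then gives $K\le\frac14$. By continuity these bounds persist, so the solution extends to $\tau$. ∎

**Proposition 4.2 (outer bound).** *If $(a,B,c)\in\mathcal S_\tau$ and $0\le s<\tau$, then*
$$\sum_ia_i^2\exp\Big(2s\sqrt{\mu_i^2+|c|^2}\Big)\le8e^4\big(|a|^2+(\tau-s)^{-2}\big).$$
*The same holds with $a$ and $c$ exchanged.*

*Proof.* Quantities without a time argument are taken at time zero. By (3),
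$$|a(\pm s)|^2\le|a|^2+(\tau-s)^{-2}.$$
The function $q$ is convex and $|\dot q(0)|\le4\tau^{-3}$, so $q(u)\ge q(0)-4\tau^{-2}$ on $[-\tau,\tau]$. Also $P+q(u)I\succeq B(u)B(u)^{\mathsf T}\succeq0$.

Let $\alpha(u)$ be the component of $a(u)$ along an eigenvector of $G=P+q(0)I$ with eigenvalue $\lambda^2$, where $\lambda\ge0$. By (2), $\ddot\alpha=g(u)\alpha$ with
$$g(u)\ge\max(0,\lambda^2-4\tau^{-2})\ge(\lambda-2/\tau)_+^2.$$
Apply Sturm comparison in a time direction for which $\alpha(0)\dot\alpha(0)\ge0$. Since $\log\cosh$ is 1-Lipschitz, we get $\max_\pm|\alpha(\pm s)|\ge e^{-2}|\alpha(0)|\cosh(\lambda s)$. Summing squares over an eigenbasis yields
$$\langle a,\cosh^2(s\sqrt G)\,a\rangle\le2e^4\big(|a|^2+(\tau-s)^{-2}\big). \tag{6}$$

Now $G=M+(|a|^2I-aa^{\mathsf T})$ with $M=BB^{\mathsf T}+|c|^2I$. We may assume $a\ne0$. Gram–Schmidt applied to $a,Ma,M^2a,\dots$ gives a basis of a subspace invariant under $M$ and $G$. In this basis $M$ is tridiagonal with nonnegative entries, and $G-M=|a|^2\operatorname{diag}(0,1,\dots,1)$. Hence $\langle a,G^ka\rangle\ge\langle a,M^ka\rangle$ for every $k\ge0$.

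The power series of $u\mapsto\cosh^2(s\sqrt u)$ has nonnegative coefficients. So (6) holds with $M$ in place of $G$, and $\cosh^2u\ge e^{2u}/4$ finishes the proof. ∎

Next we need to average over $B$. Let $\mathbb E_t$ denote expectation under the Gaussian law reweighted by $e^{-t\|B\|_*}/Z_m(t)$, and put $\rho=\min(\sqrt m,m/t)$.

**Proposition 4.3 (tilted Gaussian law).** *We have*
$$-(\log Z_m)'(t)=\mathbb E_t\|B\|_*\le m\rho,\qquad \mathbb E_t\log|\det B|\ge m\log\rho-\tfrac72m.$$

*Proof.* Substitute $B\to\lambda B$ in the integral defining $Z_m$ and differentiate at $\lambda=1$. This gives $\mathbb E_t(|B|^2+t\|B\|_*)=m^2$. Together with $\|B\|_*\le\sqrt m\,|B|$, it proves the first bound.

For the second, write $|\det B|=\prod_k|\xi_k|$, where $\xi_k$ is the component of row $k$ orthogonal to the preceding rows. Condition on the other rows and on the remaining component of row $k$. Then $\xi=\xi_k$ ranges over a space of dimension $j=m-k+1$. Its density is $f\propto e^{-|\xi|^2/2-\psi(\xi)}$ with $\psi$ being $t$-Lipschitz.

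Put $u=j\rho/m$, so that $u^2\le j$ and $tu\le j$. For $\lambda\ge1$ and $|\xi|\le u/\lambda$, we have $f(\lambda\xi)\ge e^{-3j/2}f(\xi)$. A change of variables shows that the event $|\xi|\le u/\lambda$ has probability at most $(e^{3/2}/\lambda)^j$. Hence $\mathbb E_t\log|\xi_k|\ge\log u-\frac52$. Sum over $j$ and use $m!\ge(m/e)^m$. ∎

**Theorem 4.4 (nuclear norm law).** *There is an absolute constant $C$ such that, for all $m\ge1$ and $t\ge0$,*
$$C^{-m}p_m(t)\le\mathbb P(T^*>t)\le C^mp_m(t).$$

*Proof.* We may take $t>0$. Note that $\rho^2/m$ is within a factor $2$ of $(1+t^2/m)^{-1}$.

**Step 1: lower bound.** Put $\tilde\mu_i=\min(\mu_i,\sqrt m)$, and restrict (5) to the ellipsoid $\sum_i\tilde\mu_i^{-2}e^{2\tau\mu_i}|z_i|^2\le\frac18$. There Proposition 4.1 gives $q(-\tau)\le m/2$, so $|\theta(-\tau)|^2\le|B(0)|^2+m$. The ellipsoid has volume $\omega_{2m}8^{-m}e^{-t\|B\|_*}\prod_i\tilde\mu_i^2$. By Jensen's inequality,
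$$\mathbb P(T^*>t)\ge(Cm)^{-m}Z_m(t)\exp\Big(2\,\mathbb E_t\sum_i\log\tilde\mu_i\Big).$$
Since $\log\tilde\mu_i\ge\log\mu_i-\mu_i/\sqrt m$, Proposition 4.3 bounds the last factor below by $e^{-9m}\rho^{2m}$.

**Step 2: upper bound.** If $t\le m^{-1/2}$, then $p_m(t)\ge(2e)^{-m}$ and the bound is trivial. Otherwise $\rho t\ge1$. Set $h=1/(8\rho)\le\tau/4$ and $s=\tau-h$.

Fix $B$ and an integer $k\ge1$. Consider the points of $\mathcal S_\tau$ with $|c|\le|a|$ and $k-1\le h|a|<k$. We have $s\sqrt{\mu_i^2+|a|^2}\ge(s-h)\mu_i+k-1$, so Proposition 4.2 gives
$$\sum_ia_i^2e^{2(s-h)\mu_i}\le(Ck\rho)^2,\qquad\sum_ic_i^2e^{2(s-h)\mu_i}\le(Ck\rho\,e^{1-k})^2.$$
These pairs $(a,c)$ occupy volume at most $(C\rho^2/m)^m(k^2e^{1-k})^me^{-(t-4h)\|B\|_*}$.

Sum over $k$, using $\sum_k(k^2e^{1-k})^m\le(\sum_kk^2e^{1-k})^m$, and add the symmetric case $|a|\le|c|$. By (3) and the monotonicity of $E$,
$$|\theta(-\tau)|^2\ge|\theta(0)|^2-6\tau^{-2}\ge|B(0)|^2-24m.$$
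The change of variables in (5) now shows, for every measurable set $\mathcal A$ of matrices, that
$$\mathbb P\big(T^*>t,\ B(t/2)\in\mathcal A\big)\le(C\rho^2/m)^m\,\mathbb E\big[e^{-(t-4h)\|B\|_*}\mathbf 1_{\mathcal A}(B)\big]. \tag{7}$$
Finally, $t-4h\ge t/2$, and $-(\log Z_m)'\le2m\rho$ on $[t/2,t]$. Thus $Z_m(t-4h)\le e^mZ_m(t)$. ∎

### 4.2. Results for Wide Networks

For $\beta\ge0$, let $b\in(0,2]$ solve $b^2/4+\beta b/\pi=1$. Define
$$\Phi(\beta)=\log\frac2b+\frac{4-b^2}{6}+\frac{16-b^4}{192},$$
$$\nu_\beta(dx)=\Big(\frac{\sqrt{b^2-x^2}}{2\pi}+\frac{\beta}{\pi^2}\log\frac{b+\sqrt{b^2-x^2}}{|x|}\Big)\mathbf 1_{|x|<b}\,dx.$$
Then $\Phi(\beta)\sim\frac8{3\pi}\beta$ as $\beta\to0$, and $\Phi(\beta)=\log\frac{2\beta}\pi+\frac34+o(1)$ as $\beta\to\infty$. Let $L_B$ be the empirical distribution of the $2m$ numbers $\pm\mu_i/\sqrt m$.

**Theorem 4.5 (rate function and slow spectrum).**

*(i) If $m\to\infty$ and $t\sqrt m\to\infty$, then*
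$$-\log\mathbb P(T^*>t)\sim-\log Z_m(t)\sim m^2\,\Phi(t/\sqrt m).$$

*(ii) Fix $\beta>0$. Conditionally on $T^*>\beta\sqrt m$, the measure $L_{B(0)}$ converges weakly in probability to $\nu_\beta$.*

*Proof.* We use the theorem of Hiai and Petz on real Wishart matrices [14, §5.5]. In our variables, it says that $L_B$ satisfies a large deviation principle on symmetric probability measures, with speed $m^2$ and good rate function
$$I(\nu)=\frac12\int x^2\,d\nu-\iint\log|x-x'|\,d\nu\,d\nu-\frac34.$$

**Step 1: a variational formula.** Put $J(\nu)=\int|x|\,d\nu$ and $\Phi_m(\beta)=-m^{-2}\log Z_m(\beta\sqrt m)$. Truncating $|x|$ at level $M$ changes $J(L_B)$ by at most $|B|^2/(Mm^2)$. Moreover, $\mathbb P(|B|^2>Km^2)\le e^{-m^2(K-1-\log K)/2}$ for $K>1$. Apply Varadhan's lemma to the truncation, then let $M\to\infty$ and $K\to\infty$. This gives
$$\Phi_m(\beta)\to\min_\nu\,\big(I(\nu)+\beta J(\nu)\big).$$

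**Step 2: the minimizer.** Following [18], write $\nu_\beta$ as the mixture of the arcsine laws on $[-u,u]$ with weight $(u/2+\beta/\pi)\,du$ on $[0,b]$. The total weight is $1$. For $x>0$,
$$\frac{d}{dx}\,2\int\log|x-x'|\,d\nu_\beta(x')=2\int_0^{\min(x,b)}\frac{u/2+\beta/\pi}{\sqrt{x^2-u^2}}\,du\le x+\beta,$$
with equality for $x\le b$. So $x^2/2+\beta|x|-2\int\log|x-x'|\,d\nu_\beta(x')$ is constant on $[-b,b]$ and no smaller outside. These conditions characterize the unique minimizer [15, Theorems I.1.3 and I.3.3].

The minimum is concave in $\beta$ and vanishes at $0$. It has the continuous supergradient
$$J(\nu_\beta)=\int_0^b\frac{2u}\pi\Big(\frac u2+\frac\beta\pi\Big)du=\frac b\pi\Big(1+\frac{b^2}{12}\Big).$$
Integrating with $\beta=\pi(1/b-b/4)$ shows that the minimum equals $\Phi(\beta)$.

**Step 3: uniformity.** We claim that $\Phi_m/\Phi\to1$ uniformly on $(0,\infty)$. On compact subsets this follows from monotonicity. For $\beta\le\beta_0$, concavity gives
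$$\Phi_m(\beta_0)/\beta_0\le\Phi_m(\beta)/\beta\le m^{-3/2}\,\mathbb E\|B\|_*.$$
The right side tends to $8/(3\pi)$ by the quarter-circle law, which handles small $\beta$.

For $\beta\ge1$, Proposition 4.3 gives $\Phi_m(\beta)\le1+\log\beta$. The nuclear unit ball has volume at most $(Cm^{-3/2})^{m^2}$ [16]. Hence $Z_m(t)\le\int e^{-t\|B\|_*}dB\le(C\sqrt m/t)^{m^2}$, that is, $\Phi_m(\beta)\ge\log\beta-C$. This proves the claim.

Since $\Phi(\beta)\asymp\log(1+\beta)$, the remaining terms $Cm+m\log(1+\beta^2)$ in Theorem 4.4 are $o(m^2\Phi(\beta))$ when $m\to\infty$ and $m\beta\to\infty$. This proves (i).

**Step 4: conditioning.** Let $\mathcal F$ be a closed set of measures with $\nu_\beta\notin\mathcal F$. Then $\inf_{\mathcal F}(I+\beta J)>\Phi(\beta)$. Apply (7) with $\mathcal A=\{L_B\in\mathcal F\}$, where $t-4h=(\beta-o(1))\sqrt m$. Varadhan's upper bound and (i) show that $L_{B(t/2)}\in\mathcal F$ has conditional probability tending to zero.

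Because $P$ is conserved, $BB^{\mathsf T}$ changes by a matrix of rank at most two between times $0$ and $t/2$. By interlacing, $L_{B(0)}$ has the same limit as $L_{B(t/2)}$. ∎

Together with the case $r=1$ of Theorem A.3(ii), this gives three regimes.

| Regime | $\mathbb P(T^*>t)$ |
|---|---|
| $m^{-1/2}\ll t\ll m^{1/2}$ | $\exp\big(-(\frac8{3\pi}+o(1))\,m^{3/2}t\big)$ |
| $t=\beta\sqrt m$, $m\to\infty$ | $\exp\big(-(\Phi(\beta)+o(1))\,m^2\big)$ |
| $m$ fixed, $t\to\infty$ | $(K_m+o(1))\,t^{-(m^2+2m)}$, with $0<K_m<\infty$ |

In particular, for $p>0$, the moment $\mathbb E(T^*)^p$ is finite exactly when $p<m^2+2m$.

### 4.3. Results for the Nonlinear Network

Let $T_\varepsilon$ be the first time at which the original gradient flow satisfies $R_S(\theta)\le R_S(0)-\delta$. Here $R_S(0)$ is the risk of the zero network.

**Theorem 4.6 (plateau length).** *There are an absolute constant $C$ and a number $\delta_0>0$, depending only on $\sigma$ and the data, with the following property. For every $\delta\in(0,\delta_0]$ and $L>0$ there is $h_0>0$ such that*
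$$C^{-m}p_m(t)\le\mathbb P(\kappa\varepsilon T_\varepsilon>t)\le C^mp_m(t)$$
*for all $m\ge1$, $\varepsilon\le h_0/\sqrt m$ and $0\le t\le L/\sqrt m$. Moreover, for each fixed width and normalized initialization, $\kappa\varepsilon T_\varepsilon\to T^*$ as $\varepsilon\to0$.*

*Proof.* We compare the two flows in the usual way [5], with constants independent of $m$. In this proof $\theta=(a,B,W)$ and $E=a^{\mathsf T}BWv$.

**Step 1: expansion.** Put $[\theta]=\max(|a|,\|B\|,|W|)$ and $F=(R_S(0)-R_S)/\kappa$. For a bounded vector $u$ of any dimension,
$$|\sigma(u)-\sigma'(0)u|=O(|u|^2),\qquad\|\operatorname{diag}\sigma'(u)-\sigma'(0)I\|=O(|u|).$$
Substitute these into $f_\theta$ and its three layer gradients. For $[\theta]\le1$ we get
$$F=E+O([\theta]^4),\qquad|\nabla F-\nabla E|=O([\theta]^3),$$
with constants depending only on $\sigma$ and the data. By Proposition 3.1(ii), we can choose $\delta_0$ so that
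$$0<F\le\delta_0/\kappa\ \text{ and }\ [\theta]\le12F^{1/3}\quad\Longrightarrow\quad|\nabla F|\ge F^{2/3}. \tag{8}$$

**Step 2: comparison.** Put $h=\varepsilon\sqrt m$ and $\phi(s)=h^{-1}\theta(s/(\kappa h))$. Let $\psi$ solve $\dot\psi=\nabla E(\psi)$ with $\psi(0)=\phi(0)$. In these units the two times are $S_\varepsilon=\kappa hT_\varepsilon$ and $S^*=\sqrt m\,T^*$.

Assume $[\phi(0)]\le R$, fix $\eta\in(0,1]$, and put $M=\max(2R,6/\eta)$. Let $s_0$ be the smaller of $L+1$ and the first time that $E(\psi)=M^3$. The length bound gives $[\psi]\le R+\sqrt3(R+M)<3.1M$ up to $s_0$, so $S^*>s_0$.

On the set $[\cdot]\le4M$, the field $\nabla E$ is $O(M)$-Lipschitz. By Gronwall's inequality, $\sup_{[0,s_0]}|\phi-\psi|\to0$ as $h\to0$, uniformly in $m$ and in these initial data. Hence $S_\varepsilon>s_0$ for small $h$.

Suppose $s_0<L+1$. Then $S^*\le s_0+1/M$ by (3). For small $h$, the true flow at $s_0$ satisfies $F^{1/3}\ge hM/2$ and $[\theta]\le8F^{1/3}$. While (8) applies, its further length is at most $3F^{1/3}$, so $[\theta]\le11F^{1/3}$. Thus (8) applies until $T_\varepsilon$. Integrating $\dot F\ge\kappa F^{4/3}$ gives $S_\varepsilon\le s_0+6/M$.

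So either both times exceed $L+1$, or they differ by at most $\eta$. This proves the convergence statement.

**Step 3: probabilities.** Take $\eta=1$. Proposition 4.3 gives $|(\log p_m)'|\le2m^{3/2}$. Shifting $t$ by $m^{-1/2}$ therefore changes $p_m$ by at most a factor $e^{2m}$, and $p_m\ge e^{-2(L+1)m}$ in the relevant range.

Standard Gaussian norm bounds give $\mathbb P([\phi(0)]>R)\le e^{-R^2m/8}$ for $R\ge R_0(d)$. Choose $R$, depending on $L$ and $d$, so that this is less than half the lower bound of Theorem 4.4 throughout that range. Step 2 and Theorem 4.4 now give the result. ∎

## Appendix A. Nuclear Norm Law for Matrix Factorization

For depth-three matrix sensing, the effective energy is $\langle V,W^{[3]}W^{[2]}W^{[1]}\rangle$ with $V=\frac1n\sum_iy_iX_i$ [1]. Let $\Lambda=\operatorname{diag}(\lambda_1\ge\dots\ge\lambda_r)$ contain the nonzero singular values of $V$. In the singular bases of $V$, after discarding the coordinates that do not move,
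$$E=\operatorname{tr}(\Lambda a^{\mathsf T}Bc),\qquad \dot a=Bc\Lambda,\quad\dot B=a\Lambda c^{\mathsf T},\quad\dot c=B^{\mathsf T}a\Lambda,$$
with $a,c\in\mathbb R^{m\times r}$. The initial point is standard Gaussian in dimension $N=m^2+2mr$, and the flow again preserves volume. We fix $\Lambda$ and let constants depend on it.

Equation (2) is no longer available. We replace it by an estimate for pairs of trajectories.

**Proposition A.1 (separation).** *Suppose two distinct solutions exist on $[0,t]$, and let $0<h<t/2$. Let $\xi$ be their difference, and let $H$ be the Hessian of $E$ at their midpoint. For some $D=D(\Lambda)$, at time $h$,*
$$(t-2h)\frac{\langle\xi,H\xi\rangle}{|\xi|^2}\le\log\Big(1+\frac{2D}{h|\xi|}\Big)+\frac{Ct}h.$$

*Proof.* We multiply the layer gradients, a device also used in [17]:
$$(\Lambda a^{\mathsf T}Bc)^2=(\Lambda a^{\mathsf T}B)(c\Lambda a^{\mathsf T})(Bc).$$
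Bounding the spectral radius gives $|E|^2\le r^2|\nabla E|^3/\lambda_r$. As in Proposition 3.1(ii), the bounds (3) hold up to a constant, and each solution has length at most $D/h$ on $[h,t-h]$.

Since $\nabla E$ is quadratic, $\dot\xi=H\xi$ exactly. The quotient $\mathcal R=\langle\xi,H\xi\rangle/|\xi|^2$ is the derivative of $\log|\xi|$. As in [13],
$$\dot{\mathcal R}=2\Big(\frac{|H\xi|^2}{|\xi|^2}-\mathcal R^2\Big)+\frac{\langle\xi,\dot H\xi\rangle}{|\xi|^2}\ge-\|\dot H\|.$$
The Hessian is linear in $\theta$, with $\|\nabla^2E(\theta)\|\le C|\theta|$. So $\mathcal R\ge\mathcal R(h)-C/h$ on $[h,t-h]$. Integrate and use $|\xi(t-h)|\le|\xi(h)|+2D/h$. ∎

**Proposition A.2 (volume bound).** *Let $K\succeq0$ act on $\mathbb R^k$ and let $\delta\in(0,1)$. Suppose that every nonzero difference $\xi$ of points of a measurable set $\mathcal U$ satisfies $\langle\xi,K\xi\rangle\le|\xi|^2\log(1/|\xi|)$. Then*
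$$\operatorname{vol}\mathcal U\le\omega_k(2+\|K\|)^{C_\delta k}\exp\big(-\operatorname{tr}K/(1+\delta)^2\big).$$

*Proof.* Put $w_j=(1+\delta)^j$. The set has diameter at most $1$, so it splits into $C^k$ pieces of diameter at most $e^{-w_0}$.

Let $\Pi_j$ project onto the eigenspaces of $K$ with eigenvalue at most $w_{j+2}$, and let $n_j$ be its rank. A difference with $|\xi|>e^{-w_{j+1}}$ satisfies $w_{j+2}(|\xi|^2-|\Pi_j\xi|^2)\le w_{j+1}|\xi|^2$, and hence
$$|\Pi_j\xi|^2\ge\tfrac{\delta}{1+\delta}|\xi|^2.$$
By partitioning its image under $\Pi_j$, we can therefore split a piece of diameter at most $e^{-w_j}$ into at most $(C_\delta e^{w_{j+1}-w_j})^{n_j}$ pieces of diameter at most $e^{-w_{j+1}}$.

Stop at the first $J$ with $w_J\ge\|K\|$, so that $J\le C_\delta\log(2+\|K\|)$. Counting pieces gives
$$\operatorname{vol}\mathcal U\le\omega_kC_\delta^{k(J+1)}\exp\Big(-\sum_{j<J}(w_{j+1}-w_j)(k-n_j)\Big).$$
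By telescoping, each eigenvalue $\lambda$ of $K$ contributes at least $\lambda/(1+\delta)^2-1$ to the sum. ∎

**Theorem A.3 (matrix factorization).**

*(i) For each $\eta\in(0,1)$ there is $C=C(\Lambda,\eta)$ such that, whenever $m\ge r$ and $x=t\sqrt m\ge2$,*
$$x^{-Cm}Z_m(t\|V\|_*)\le\mathbb P(T^*>t)\le x^{Cm}Z_m(t\|V\|_*)^{1-\eta}.$$
*Consequently, $-\log\mathbb P(T^*>t)\sim m^2\,\Phi(t\|V\|_*/\sqrt m)$ as $m\to\infty$ and $t\sqrt m\to\infty$.*

*(ii) For fixed $m$, the function $t^{m^2+2mr}\,\mathbb P(T^*>t)$ increases to a finite positive limit as $t\to\infty$.*

*Proof.* Write $z=(a,c)$, so that $\dot z=H_Bz$ with $H_B$ symmetric and with eigenvalues $\pm\lambda_j\mu_i$. For invertible $B$, let $\Pi_\pm$ project onto its positive and negative subspaces. Each has dimension $k=mr$, and the positive eigenvalues sum to $\|V\|_*\|B\|_*$.

**Step 1: upper bound.** Choose $\delta<1/4$ with $(1-2\delta)/(1+\delta)^2\ge1-\eta$, and put $h=\delta t$. On $\{T^*>t\}$,
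$$|\theta(h)|^2-|\theta(0)|^2\le6hE(h)\le Ct^{-2}\le Cm.$$
By volume preservation, it suffices to bound the Gaussian measure of the image of $\{T^*>t\}$ at time $h$.

Take a section of this image with $B$ and $\Pi_-z$ fixed, and tile the positive subspace by cubes of diameter $R=2D/h$. Let $K$ be the restriction of $(t-2h)H_B$ to that subspace. For differences within the section, $\langle\xi,H\xi\rangle=\langle\xi,H_B\xi\rangle$. So within one cube, Proposition A.1 gives $\langle\xi,K\xi\rangle\le|\xi|^2\log(CR/|\xi|)$. By Proposition A.2 after rescaling, the section fills at most a fraction
$$(2+t\|B\|)^{Cm}\,e^{-(1-\eta)t\|V\|_*\|B\|_*}$$
of each cube.

The upper Riemann sum of the Gaussian density over the cubes is at most $(1+R/\sqrt k)^k\le C^m$. Now average over $B$, using Hölder's inequality and $\mathbb E\|B\|^p\le(C\sqrt{m+p})^p$.

**Step 2: lower bound.** Fix $B(0)=B$ and a small $\gamma=\gamma(\Lambda)>0$. For $z_\pm$ in the respective subspaces with $|z_\pm|\le\gamma/t$, consider
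$$z(s)=e^{sH_B}z_-+e^{(s-t)H_B}z_++\int_0^se^{(s-u)H_B}\Pi_-g(u)\,du-\int_s^te^{(s-u)H_B}\Pi_+g(u)\,du,$$
where $g(u)=H_{Y(u)}z(u)$ and $Y(u)=\int_0^ua\Lambda c^{\mathsf T}$. Every exponential here acts with norm at most one. On the ball $\sup|z|\le3\gamma/t$, the integrals have size $O(\gamma^3/t)$ and Lipschitz constant $O(\gamma^2)$. The contraction principle gives a trajectory in this ball with $\Pi_-z(0)=z_-$ and $\Pi_+z(t)=z_+$.

Fix $z_-$, and let $\mathcal U$ be the set of values of $\Pi_+z(0)$ whose trajectory satisfies $|z|<4\gamma/t$ on $[0,t]$. The map $\Pi_+z(0)\mapsto\Pi_+z(t)$ on $\mathcal U$ covers a ball of radius $\gamma/t$.

Along these trajectories, the Hessian is within $C/t$ of its value at $(0,B,0)$ in operator norm. The logarithmic growth rate of $k$-dimensional volume is at most the sum of the top $k$ Hessian eigenvalues. So the Jacobian of the map is at most $e^{t\|V\|_*\|B\|_*+Ck}$, and
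$$\operatorname{vol}\mathcal U\ge\omega_k(\gamma/t)^ke^{-t\|V\|_*\|B\|_*-Ck}.$$
The Gaussian density of $z(0)$ is at least $C^{-m}$ on this set. Integrating over $z_-$ and $B$ proves the lower bound.

The asymptotic formula follows from Theorem 4.5(i), because $m\log x=o(m^2\log(1+x/m))$ as $m,x\to\infty$.

**Step 3: fixed width.** Constants may now depend on $m$. Put $\Omega_t=\{T^*>t\}$, so that $\Omega_t=t^{-1}\Omega_1$. By monotone convergence,
$$t^N\,\mathbb P(T^*>t)=(2\pi)^{-N/2}\int_{\Omega_1}e^{-|\theta|^2/(2t^2)}d\theta\ \uparrow\ (2\pi)^{-N/2}\operatorname{vol}\Omega_1.$$
The set $\Omega_1$ is an unbounded neighborhood of the origin. We must show that its volume is finite, and it suffices to do so for the image $\Omega'$ of $\Omega_3$ at time $1$.

The linear map $\theta\mapsto\nabla^2E(\theta)$ is injective and has traceless values. Hence the top eigenvalue of $\nabla^2E(\theta)$ is at least $|\theta|/C$. Take a unit cube with center $\theta_0$, and a top eigenvector $e$ of $\nabla^2E(\theta_0)$. By Proposition A.1, two points of $\Omega'$ in the cube that differ by a multiple of $e$ are within $Ce^{-|\theta_0|/C}$ of each other. By Fubini's theorem, $\Omega'$ has volume at most $Ce^{-|\theta_0|/C}$ in the cube. This is summable over a tiling. ∎

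Part (ii) says that, at depth three, a very long plateau is about as likely as all active weights being small. This does not follow from homogeneity alone, and it fails at depth four.

**Example A.4 (depth four).** For $E=a^{\mathsf T}B_2B_1c$, the same principle would predict a tail of order $t^{-(m^2+m)}$. Let $t\ge1$, and suppose that initially $\|B_1\|,\|B_2\|\le1$ and $|a|,|c|,\|B_2B_1\|\le1/(40t)$. While these bounds hold up to a factor two, each of $a,c,B_1,B_2,B_2B_1$ moves at speed at most $1/(50t^2)$. Hence $T^*>t$.

For $m=5$, the pairs with $\operatorname{rank}B_1=2$ and $B_2B_1=0$ form a manifold of codimension $9+10=19$. Take a tube of radius of order $1/t$ around a compact piece of it on which $\|B_1\|,\|B_2\|<1$. The conditions on $a$ and $c$ cost a further factor of order $t^{-10}$. Therefore $\mathbb P(T^*>t)\ge t^{-29}/C$, which exceeds the predicted $t^{-30}$ for large $t$. We do not determine the exact exponent beyond depth three.
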